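# MONTE CARLO APPROXIMATIONS FOR INTEGER ACTIONS UNDER BOUNDED CONVEX LOSS

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the actions in a Bayesian decision problem are the integer points of a compact convex subset of $\mathbf R^q$, the loss is convex with values in $[0,1]$, and the posterior is at most $B$ times the importance function. Let $m$ be the Monte Carlo sample size and $n=m/B$. For $q\ge2$, we find the exact order of the worst-case regret of the Monte Carlo action studied by Shao (1989). Over action sets with at most $N$ points, $N\ge2^q$, it is $\min\{1,(q/n)^{1/2}+n^{-1}\log N\}$. On the grid $\{0,\dots,c\}^q$, $\log N$ is replaced by $q\log\log(c+2)$.

We then remove the dependence on the number of actions. Every such action set, and every mixed-integer one, has a subset of at most $(8k^2)^q$ actions which dominates all actions to within $1/k$, simultaneously for all losses of this kind. Minimizing over a suitable such subset gives regret $O((q/n)^{1/2})$ with an absolute constant and no Lipschitz condition. On the grid, for $n\ge q$, no method using $m$ evaluations has a smaller worst-case order.

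Key words: Bayesian action; Importance sampling; Integer programming; Sample average approximation; Lower bounds.

## 1. INTRODUCTION

Many decisions, such as the numbers of units of several products to manufacture, take integer values. Fix the data $x$, let $p(\theta)\propto f(x\mid\theta)\pi(\theta)$ be the posterior density with respect to $\mu$, and let $L(\theta,a)\ge0$ be the loss. The posterior expected loss is

$$r(a)=\int_\Theta L(\theta,a)p(\theta)\,d\mu ,$$

and $r^*=r(a^*)$ is its minimum over the action set $\mathcal A$. Shao (1989) analyzed the following procedure, also known as sample average approximation.

*Step 1.* Draw $\theta_1,\dots,\theta_m$ independently from a density $h$ which is positive wherever $p$ is.

*Step 2.* With $w(\theta)=f(x\mid\theta)\pi(\theta)/h(\theta)$, form $\rho_m(a)=m^{-1}\sum_i L(\theta_i,a)w(\theta_i)$.

*Step 3.* Let $a_m$ minimize $\rho_m$ over $\mathcal A$. Estimate $r^*$ by $r_m=\rho_m(a_m)/[m^{-1}\sum_iw(\theta_i)]$, where $0/0=0$.

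We call $Er(a_m)-r^*$ the *regret* of $a_m$. Here $E$ refers to the simulation.

Shao proved convergence for finite and for compact $\mathcal A$, and obtained rates for convex $\mathcal A$ and smooth loss. His production example (his Example 2) has a convex loss and about 200,000 integer actions, so these rates do not cover it. It raises two questions. How does the regret depend on the number of actions when there are several products? Can a different Step 3 remove this dependence?

For $N$ actions and bounded loss, Kleywegt, Shapiro and Homem-de-Mello (2002) showed that a sample size of order $\varepsilon^{-2}\log N$ gives error $\varepsilon$. Cheng, Zheng, Molinaro and Basu (2026) obtained the sharp order $q(\Lambda R/\varepsilon)^2$ for losses which are $\Lambda$-Lipschitz in the maximum norm on a cube of radius $R$, with or without integer constraints. The range of such a loss is at most $2\Lambda R$, but it can be arbitrarily smaller. For convex losses of bounded range, Feldman (2016) showed that Step 3 can fail at every sample size when $\mathcal A$ is a disc. For convex action sets a familiar remedy is to shrink towards the interior (compare Blum and Kalai, 1999). A shrunken set, however, may contain no integer point.

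We show that for convex losses of unit range, order $Bq/\varepsilon^2$ draws suffice for every bounded convex integer or mixed-integer action set. For $q\ge2$ and small $\varepsilon$, Step 3 itself needs order $B(q/\varepsilon^2+\varepsilon^{-1}\log N)$ draws in the worst case. The main tool is a geometric result, Theorem 3.

Throughout, $K\subset\mathbf R^q$ is compact and convex, $0\le d\le q$, and

$$\mathcal A=K\cap(\mathbf Z^d\times\mathbf R^{q-d})\ne\emptyset. \tag{1.1}$$

The letter $C$ denotes absolute constants, and $\asymp$ means that the ratio of the two sides lies between two positive absolute constants.

Section 2 gives the lower bounds and the exact orders for Step 3. Section 3 constructs the reduced action set and gives its rate. Proofs are in the Appendix.

## 2. WORST-CASE BEHAVIOR OF THE MONTE CARLO APPROXIMATIONS

### 2.1. A Bound for All Methods

**Condition C.**

C1. $L(\theta,a)$ is nonnegative, measurable in $\theta$, and convex and continuous in $a\in K$.

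C2. $L\le1$ and $p\le Bh$, where $B\ge1$.

We write $n=m/B$. After its loss is rescaled, Shao's production example satisfies Condition C with $q=d=1$ and $B=14/3$.

By *the grid* we mean $\mathcal A=\{0,\dots,c\}^q$ with $K=[0,c]^q$, where $c\ge1$ is an integer. A *method with $m$ evaluations* chooses $\theta_1,\dots,\theta_m$, possibly at random and adaptively. It learns about the problem through the numbers $f(x\mid\theta_i)\pi(\theta_i)$ and the functions $L(\theta_i,\cdot)$, and then returns an action.

**Theorem 1.** On the grid, the supremum of the regret of any method with $m$ evaluations, over problems satisfying Condition C with $\Theta=[0,1)$ and uniform $h$, is at least $\frac1{16}\min\{1,(q/n)^{1/2}\}$.

This benchmark is essentially known. It uses the standard linear example, as in Cheng et al. (2026). We include a proof to cover weights and adaptive evaluation.

### 2.2. Exact Rates

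Fix any rule, based on $\rho_m$, for breaking ties in Step 3. For $d=q$, let $\mathcal R(K)$ be the supremum of the regret of $a_m$ over all problems satisfying Condition C with the given $K$, $m$ and $B$.

**Theorem 2.** (i) For all integers $q,c\ge1$,

$$\mathcal R([0,c]^q)\asymp\min\Big\{1,\ \Big(\frac qn\Big)^{1/2}+\frac{(q-1)\log\log(c+2)}{n}\Big\}. \tag{2.1}$$

(ii) For all $q\ge2$ and $N\ge2^q$,

$$\sup\{\mathcal R(K):1\le|K\cap\mathbf Z^q|\le N\}\asymp\min\Big\{1,\ \Big(\frac qn\Big)^{1/2}+\frac{\log N}{n}\Big\}. \tag{2.2}$$

Thus the size of the grid is irrelevant for one product, but it matters for two. In (2.2), convexity replaces the classical bound $(n^{-1}\log N)^{1/2}$ by its square, plus a term depending only on $q$ and $n$. The unfavorable problems depend on $m$, so there is no conflict with Shao's results for a fixed problem.

### 2.3. Examples

The second terms in (2.1) and (2.2) come from one construction.

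**Proposition 1.** Let $K_0\subset\mathbf R^2$ be compact and convex, let $\mathcal A_0$ be $K_0\cap\mathbf Z^2$ or $K_0$, and let $x_0,\dots,x_T\in\mathcal A_0$ with $T\ge16$. Suppose that there are affine functions $u_0,\dots,u_T,\lambda$ and a continuous convex function $g$ on $K_0$ such that, for each $s$,

(a) $u_s\le1$ on $K_0$, $u_s(x_s)\ge1/2$, and $u_s(x_t)\le0$ for $t\ne s$;

(b) $x_s$ is the unique minimizer of $g-s\lambda$ on $K_0$.

Put $l=\lfloor\log_{16}T\rfloor$. For every $m$, $B$, integer $b\ge1$ and $\eta>0$, there is a problem satisfying Condition C with $K=K_0^b$ and $\mathcal A=\mathcal A_0^b$ in which, however ties are broken,

$$Er(a_m)-r^*\ge\tfrac1{64}\min\{2,\,bl/n\}-\eta .$$

Maxima of affine functions as in (a) were used by Feldman (2016). Property (b) forces the minimizer to encode the sample. Burla and Livni (2026) used an encoding idea for Lipschitz losses in high dimension.

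**Example 1.** Let $K_0=[0,c]^2$, $T=\lfloor\log_4c\rfloor$ and $x_s=(4^s,4^{T-s})$. Put

$$u_s(a)=1-\tfrac14\big(4^{-s}a_1+4^{s-T}a_2\big).$$

Then $u_s(x_t)=1-(4^{t-s}+4^{s-t})/4$, and (a) follows. The function $\psi(t)=t\log_4(t/e)$, with $\psi(0)=0$, is strictly convex and has derivative $\log_4t$. Hence (b) holds with

$$g(a)=\psi(a_1)+\psi(a_2)-Ta_2,\qquad \lambda(a)=a_1-a_2.$$

**Example 2.** Let $x_s=(s,s^2)$, $0\le s\le T$, and let $K_0$ be the convex hull of these points. Put

$$u_s(a)=1-(a_2-2sa_1+s^2),\qquad g(a)=a_2,\qquad\lambda(a)=2a_1 .$$

Since $u_s(x_t)=1-(t-s)^2$, both (a) and (b) hold. Here $|K_0\cap\mathbf Z^2|\le(T+1)(T^2+1)\le4T^3$.

## 3. REDUCTION OF THE ACTION SET

### 3.1. A Small Set of Nearly Dominating Actions

**Theorem 3.** For every $\mathcal A$ of the form (1.1) and every integer $k\ge2$, there is a set $\mathcal A_k\subset\mathcal A$ with $|\mathcal A_k|\le(8k^2)^q$ such that

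$$\mathcal A_k\cap\big[(1-k^{-1})a+k^{-1}K\big]\ne\emptyset\quad\text{for every }a\in\mathcal A. \tag{3.1}$$

If $y$ belongs to the intersection in (3.1), then

$$L(\theta,y)\le L(\theta,a)+1/k$$

for every $\theta$ and every convex loss with values in $[0,1]$. The set $\mathcal A_k$ does not depend on the loss, the prior, the data or the simulation.

The order $q\log k$ of $\log|\mathcal A_k|$ cannot be improved in general. On the grid with $c=k-1$, the bracketed set in (3.1) is a cube of side less than one which contains $a$. Hence all $k^q$ actions are needed.

The closest results we know are from integer programming. Dadush and Kun (2016) thin out a lattice while nearly preserving distances in a near-symmetric norm. Dadush, Eisenbrand and Rothvoss (2023) use residue classes to keep convex combinations integral, and we borrow this device. Our proof combines it with Doignon's theorem and with a covering of caps by symmetric bodies, in the manner of Ewald, Larman and Rogers (1970).

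### 3.2. Convergence Rates

Replace Step 3 by the following.

*Step 3′.* Let $\tilde a_m$ minimize $\rho_m$ over $\mathcal A_k$, and put $\tilde r_m=\rho_m(\tilde a_m)/[m^{-1}\sum_iw(\theta_i)]$.

**Theorem 4.** Let $\mathcal A$ be of the form (1.1).

(i) Under Condition C, with $k=1+\lceil(n/q)^{1/2}\rceil$, each of

$$Er(\tilde a_m)-r^*,\qquad E|\tilde r_m-r^*|,\qquad E|r_m-r^*|$$

is at most $C(q/n)^{1/2}$.

(ii) Assume only C1 and $\sigma^2=\sup_{a\in K}\int L^2(\theta,a)p^2(\theta)/h(\theta)\,d\mu<\infty$. Then for every $k\ge2$,

$$Er(\tilde a_m)-r^*\le\sigma\Big\{\frac1k+\Big(\frac{2q\log(8k^2)}m\Big)^{1/2}\Big\}.$$

By Theorem 1, Step 3′ has the optimal worst-case order on every grid. Part (ii) allows unbounded losses and weights at the cost of a logarithm, and it needs no integrable envelope.

### 3.3. Concluding Remarks

(1) In Shao's smooth case, $r_m$ estimates $r^*$ and $r(a_m)$ equally well. Theorems 2 and 4 separate these two uses. Under Condition C, $r_m$ is uniformly accurate for $r^*$, but it can understate the loss of the action actually taken. The estimate $\tilde r_m$ is uniformly accurate for both $r^*$ and $r(\tilde a_m)$.

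(2) Take $\mathcal A_0=K_0$ in Example 1, rescale, and let $c\to\infty$. For $\mathcal A=[0,1]^2$, the worst-case regret of Step 3 is then at least $1/32$ for every $m$. This holds even with $h=p$ and a strictly convex loss, so that $a_m$ is unique.

(3) It is essential that all integer points of $K$ be available. Suppose that only the vertices in Example 2 are allowed, with $T+1=2^j$. Any values $v_s\in[0,1]$ at these vertices extend to the convex function $\max_s v_s\max(0,u_s)$. Theorem 1 for $\{0,1\}^j$ then gives the lower bound $\frac1{16}\min\{1,(j/n)^{1/2}\}$ for every method, although $q=2$.

(4) Theorem 3 does not require random sampling. Suppose that an arbitrary sequence of $T$ convex losses with values in $[0,1]$ is revealed one at a time. Exponential weighting on $\mathcal A_k$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) has expected total loss within $T/k+[Tq\log(8k^2)/2]^{1/2}$ of that of the best fixed action in $\mathcal A$.

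(5) These results concern sample size. We do not claim that $\mathcal A_k$ can be constructed or searched efficiently for large $q$.

## APPENDIX

We use three known facts.

**(H)** If finitely many convex sets have no common point in $\mathbf Z^d\times\mathbf R^{q-d}$, then some $(q-d+1)2^d\le2^q$ or fewer of them have none (Doignon, 1973, for $d=q$; Hoffman, 1979; Averkov and Weismantel, 2012).

**(V)** Let $\mathcal G$ be a pointwise measurable class of functions with envelope $W$, whose subgraphs $\{(\theta,t):t<G(\theta)\}$ shatter no set of $v$ points. Then

$$E\sup_{G\in\mathcal G}\Big|m^{-1}\sum_iG(\theta_i)-EG\Big|\le C(vEW^2/m)^{1/2}$$

(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

**(S)** A list of $s\ge q$ strict affine inequalities in $q$ variables has at most $\sum_{i\le q}\binom si\le(es/q)^q$ patterns of truth values. This is Sauer's bound for half-spaces.

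Put $W=p/h$, $F(\theta,a)=L(\theta,a)W(\theta)$, and

$$R_m(a)=m^{-1}\sum_iF(\theta_i,a),\qquad \bar W=m^{-1}\sum_iW(\theta_i).$$

Then $R_m$ is a fixed positive multiple of $\rho_m$, $ER_m(a)=r(a)$ and $EW=1$. Under C2, $0\le F\le W\le B$ and $EW^2\le B$.

**Proof of Theorem 1.** Let $\beta=\min(1,2/B)$ and $\varepsilon=\frac14\min\{1,(q/n)^{1/2}\}$. For $\tau\in\{-1,1\}^q$, let $Q_\tau$ give probability $1-\beta$ to a blank label and probability $\beta(1\pm\tau_i\varepsilon)/(2q)$ to the label $(i,\pm)$.

Divide $[0,1)$ into $J$ equal cells and label them independently according to $Q_\tau$. On blank cells put $f\pi=L=0$. On the other cells put $f\pi=1$, with $L=a_i/c$ for the label $(i,+)$ and $L=1-a_i/c$ for the label $(i,-)$.

As $J\to\infty$, Condition C holds with probability tending to one. Also $r(a)-r^*$ converges in probability, uniformly in $a$, to

$$\frac\varepsilon q\Big[\sum_{\tau_i=1}a_i/c+\sum_{\tau_i=-1}(1-a_i/c)\Big]. \tag{A1}$$

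A method inspects at most $m$ cells. Its output is therefore a randomized function, not depending on $\tau$, of $m$ independent labels. If $\tau$ and $\tau'$ differ in one coordinate, the Kullback–Leibler divergence between $Q_\tau^m$ and $Q_{\tau'}^m$ is

$$\frac{m\beta\varepsilon}q\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{6n\varepsilon^2}q\le\frac38 .$$

By Pinsker's inequality, their total variation distance is less than $1/2$. Hence, for uniformly distributed $\tau$, the contribution of each coordinate to the bracket in (A1) has mean at least $1/4$. The mean of (A1) is thus at least $\varepsilon/4$. Let $J\to\infty$. □

**Proof of Proposition 1.** Let $V$ be the set of vectors $\nu$ of $l$ nonnegative integers with $\sum_j\nu_j\le l/2$. Then

$$|V|=\binom{l+\lfloor l/2\rfloor}{l}\le2^{3l/2}.$$

Choose $v_1,\dots,v_l$ independently and uniformly from $\{1,\dots,8^l\}$, and put $s(\nu)=\sum_j\nu_jv_j$. Two distinct elements of $V$ have the same value of $s$ with probability at most $8^{-l}$, and there are fewer than $8^l$ pairs. We may therefore fix the $v_j$ so that $s$ is one-to-one on $V$. On $V$ we have $s(\nu)\le l8^l/2<16^l\le T$.

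Let $U_j$ be the maximum of $0$ and the functions $u_{s(\nu)}$ with $\nu\in V$ and $\nu_j=0$. It is convex, with values in $[0,1]$ on $K_0$. By (a), $U_j(x_T)=0$, and for $\nu\in V$,

$$U_j(x_{s(\nu)})=0\ \text{ if }\nu_j>0,\qquad U_j(x_{s(\nu)})\ge\tfrac12\ \text{ if }\nu_j=0. \tag{A2}$$

Let $\Theta$ consist of $0$ and the pairs $(i,j)$, $1\le i\le b$, $1\le j\le l$. With $\gamma=\min\{1/2,\,bl/(4n)\}$, put

$$p(i,j)=\frac\gamma{bl},\qquad h(i,j)=\frac\gamma{blB},\qquad p(0)=1-\gamma,\qquad h(0)=1-\frac\gamma B.$$

Then $W(i,j)=B$ and $1/2\le W(0)\le1$.

Write $a=(a^{(1)},\dots,a^{(b)})$ with $a^{(i)}\in K_0$. Let $t_i(\theta)=v_j$ if $\theta=(i,j)$ for some $j$, and $t_i(\theta)=0$ otherwise. Define

$$S(\theta,a)=S_0+\sum_{i=1}^b\big[g(a^{(i)})-m\,t_i(\theta)\lambda(a^{(i)})\big],$$

$$L(\theta,a)=\frac{\delta S(\theta,a)}{W(\theta)}+\frac12\sum_{i,j}I\{\theta=(i,j)\}\,U_j(a^{(i)}).$$

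Choose the constant $S_0$ so that $S\ge0$. Then choose $\delta>0$ so that the first term of $L$ is at most $\min(\eta,1/2)$. Condition C holds, and $r^*\le r(x_T,\dots,x_T)\le\eta$.

Let $\nu^i_j$ count the draws equal to $(i,j)$. Then

$$R_m(a)=\delta S_0+\sum_{i=1}^b\Big\{\delta\big[g(a^{(i)})-s(\nu^i)\lambda(a^{(i)})\big]+\frac B{2m}\sum_j\nu^i_jU_j(a^{(i)})\Big\}.$$

Suppose that $\nu^i\in V$. By (b), $x_{s(\nu^i)}$ is the unique minimizer of the first term in the $i$th braces. By (A2), it makes the nonnegative second term zero. Hence $a_m^{(i)}=x_{s(\nu^i)}$.

At least $l/2$ coordinates of $\nu^i$ vanish. By (A2), block $i$ therefore contributes at least

$$\frac l2\cdot\frac\gamma{bl}\cdot\frac14=\frac\gamma{8b}$$

to $r(a_m)$. Finally, $E\sum_j\nu^i_j=n\gamma/b\le l/4$, so $P(\nu^i\in V)\ge1/2$ by Markov's inequality. Summing over $i$ gives $Er(a_m)\ge\gamma/16$. □

The next lemma splits the loss into a truncated affine part and a nonnegative remainder, following Carmon, Livni and Yehudayoff (2023). They use one tangent at $a^*$, which suffices for a convex action set. We use up to $2^q$ affine minorants, as in the optimality certificates of Baes, Oertel and Weismantel (2016).

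**Lemma 1.** Under Condition C,

$$E\max\{0,\ r^*-\min_{\mathcal A}R_m\}\le C(q/n)^{1/2}, \tag{A3}$$

and for every nonempty, finite, nonrandom $Y\subset\mathcal A$,

$$E\max_{y\in Y}\,[r(y)+r^*-2R_m(y)]\le C(q/n)^{1/2}+2n^{-1}\log|Y|. \tag{A4}$$

**Proof.** Fix $\eta>0$. Enumerate the affine functions with rational coefficients, starting with zero. For each $\theta$, $F(\theta,\cdot)$ is the supremum of those which lie below it on $K$. Lying below $F(\theta,\cdot)$ is a measurable condition on $\theta$, since it can be tested on a countable dense subset of $K$.

For $z\in\mathcal A$, consider the first $J$ functions in the list. Among those lying below $F(\theta,\cdot)$, let $\ell_z(\theta,\cdot)$ be the first with the largest value at $z$. By monotone convergence, we can choose $J=J(z)$ so that $E\ell_z(\theta,z)>r(z)-\eta$. Then

$$H_z=\{a:E\ell_z(\theta,a)>r^*-\eta\}$$

is open, contains $z$, and has a convex complement.

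Finitely many $H_z$ cover the compact set $\mathcal A$. By (H), applied to the sets $K\setminus H_z$, at most $2^q$ of them cover it. Retain only these. For $a\in\mathcal A$, choose a retained $z$ with $a\in H_z$ and put $G(\theta,a)=\max\{0,\ell_z(\theta,a)\}$. Then

$$0\le G\le F,\qquad EG(\theta,a)\ge r^*-\eta. \tag{A5}$$

Consider the subgraphs of the functions $G(\cdot,a)$. A point $(\theta,t)$ with $t<0$ belongs to all of them. For $t\ge0$ and fixed $z$, membership is the affine inequality $\ell_z(\theta,a)>t$ in $a$. By (S), the subgraphs pick out at most $2^q(5e)^q<2^{5q}$ subsets of any $5q$ points.

Measurability causes no difficulty, because the retained $\ell_z(\theta,\cdot)$ take finitely many values. Writing $G_m$ for the sample mean of $G$, (V) gives

$$E\Delta\le C(q/n)^{1/2},\qquad \Delta=\sup_{a\in\mathcal A}|G_m(a)-EG(\theta,a)|.$$

By (A5), $R_m(a)\ge r^*-\eta-\Delta$ on $\mathcal A$. Letting $\eta\to0$ proves (A3).

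Next let $D=(F-G)/B\in[0,1]$, with sample mean $D_m$. Since $e^{-D}\le1-D/2$,

$$E\exp\{m[\tfrac12ED(\theta,y)-D_m(y)]\}\le1.$$

Summing over $y\in Y$ and applying Jensen's inequality gives

$$E\max_{y\in Y}[\tfrac12ED(\theta,y)-D_m(y)]\le m^{-1}\log|Y|.$$

By (A5),

$$r(y)+r^*-2R_m(y)\le\eta+2\Delta+2B[\tfrac12ED(\theta,y)-D_m(y)].$$

Take the maximum and the expectation, and let $\eta\to0$ to obtain (A4). □

**Proof of Theorem 2.** *Upper bounds.* The regret is at most one, so assume $n\ge q$. For every action $y$,

$$r(y)-r^*=[r(y)+r^*-2R_m(y)]+2[R_m(y)-r^*]. \tag{A6}$$

Also $ER_m(a_m)\le ER_m(a^*)=r^*$. Taking $y=a_m$ and using (A4) with $Y=\mathcal A$ gives the upper bound in (2.2).

For the grid, put $\delta=(q/n)^{1/2}$. Define the type of $t\in\{0,\dots,c\}$ to be

$$\big(\lfloor\delta^{-1}\log t\rfloor,\ \lfloor\delta^{-1}\log(c-t)\rfloor\big),$$

where $\log0=-\infty$. Both entries are monotone in $t$, so there are at most $2(2+\log c)/\delta$ types. Let $Y$ contain one action for each combination of coordinate types.

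If $a$ and $y$ have the same types, then $y_i\ge e^{-\delta}a_i$ and $c-y_i\ge e^{-\delta}(c-a_i)$ for all $i$. Thus $y\in e^{-\delta}a+(1-e^{-\delta})K$, and the same holds with $a$ and $y$ exchanged. Convexity gives $|L(\theta,a)-L(\theta,y)|\le\delta$.

For the representative $y$ of $a_m$, we therefore have $r(a_m)\le r(y)+\delta$ and $R_m(y)\le R_m(a_m)+\delta\bar W$. By (A4) and (A6),

$$Er(a_m)-r^*\le C\delta+2\delta^2\log\frac{2(2+\log c)}\delta\le C\big[\delta+\delta^2\log\log(c+2)\big].$$

This is the upper bound in (2.1) for $q\ge2$.

If $q=1$, each set $\{a:F(\theta,a)\le t\}$ is an interval. Three intervals give at most seven membership patterns, so the subgraphs of the functions $F(\cdot,a)$ shatter no three points. By (V), the regret is at most $E\max_a[r(a)-R_m(a)]\le Cn^{-1/2}$.

*Lower bounds.* Steps 1–3 form a method with $m$ evaluations. Theorem 1 therefore supplies the term $(q/n)^{1/2}$, with $c=1$ in case (ii).

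For (i) with $q\ge2$, apply Proposition 1 to Example 1 with $b=\lfloor q/2\rfloor$. If $q$ is odd, let the loss ignore the last coordinate. For (ii), apply it to Example 2 with $b=1$, $T=\lfloor(N/4)^{1/3}\rfloor$ and $K=K_0\times\{0\}^{q-2}$.

When $T\ge16$, we have $bl\asymp q\log\log(c+2)$ in case (i) and $bl\asymp\log N$ in case (ii). This supplies the second terms. When $T<16$, $c$ or $N$ is bounded by an absolute constant, and Theorem 1 alone gives the stated order. □

**Lemma 2.** Let $P\subset\mathbf R^q$ be a polytope, $z\in P$ and $k\ge2$. There is a set $\Gamma(z)\subset P$ containing $z$ such that

(i) $P\setminus\Gamma(z)$ is convex;

(ii) every $X\subset\Gamma(z)$ has a subset $X_0$ of at most $(4k-2)^q$ points such that, for each $x\in X$, some $x_0\in X_0$ satisfies $z+(k-1)(x_0-x)\in P$.

**Proof.** Let $Q$ be the face of $P$, possibly $P$ itself, which has $z$ in its relative interior. Let $j=\dim Q$. If $j=0$, take $\Gamma(z)=\{z\}$. Otherwise translate $z$ to the origin, identify the affine hull of $Q$ with $\mathbf R^j$, and put $M=Q\cap(-Q)$.

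The integral $\int_Qe^{u\cdot x}dx$ tends to infinity with $\|u\|$. Let $u$ minimize it, and let $J$ be the minimum. Differentiation shows that the density $\phi(x)=J^{-1}e^{u\cdot x}I_Q(x)$ has mean zero. We claim that

$$J\le2^j\operatorname{vol}(M). \tag{A7}$$

This is a weighted form of an inequality of Milman and Pajor (2000). For the entropy argument below, compare Huang, Slomka, Tkocz and Vritsiou (2022).

The average of two independent draws from $\phi$ has density

$$\phi_2(x)=2^j\int\phi(x+y)\phi(x-y)\,dy.$$

This density is supported on $Q$ and has mean zero. It is log-concave, because convolution preserves log-concavity. Jensen's inequality and the nonnegativity of Kullback–Leibler divergence give

$$\log\phi_2(0)\ge\int\phi_2\log\phi_2\ge\int\phi_2\log\phi=-\log J .$$

Since $\phi_2(0)=2^jJ^{-2}\operatorname{vol}(M)$, this proves (A7).

Put $\Gamma(z)=\{x\in Q:u\cdot x\ge0\}$. Suppose that a point of $\Gamma(z)$ lies strictly between two points of $P$. Both points lie in $Q$, because $Q$ is a face, and at least one has $u\cdot x\ge0$. This proves (i).

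Call $X_0\subset\Gamma(z)$ *separated* if $(k-1)(x-x')\notin M$ for all distinct $x,x'\in X_0$. Let $t=1/(2k-1)$. For separated $X_0$, the sets

$$(1-t)x+tM,\qquad x\in X_0,$$

lie in $Q$. They are disjoint, because $M-M=2M$ and $(1-t)/(2t)=k-1$. Since $M$ is symmetric and $u\cdot x\ge0$, the integral of $e^{u\cdot y}$ over each of them is at least $t^j\operatorname{vol}(M)$. By (A7),

$$|X_0|\le(2/t)^j\le(4k-2)^q.$$

Now let $X_0$ be a maximal separated subset of $X$. For each $x\in X$, some $x_0\in X_0$ has $(k-1)(x_0-x)\in M\subset Q$. This proves (ii). □

**Proof of Theorem 3.** First let $d=q$. Partition $\mathcal A$ into at most $k^q$ nonempty residue classes modulo $k\mathbf Z^q$. Let $X$ be one class, and let $P$ be its convex hull. Since $P\subset K$, the points of $P$ in the corresponding coset of $k\mathbf Z^q$ are exactly those of $X$.

The convex sets $P\setminus\Gamma(z)$, $z\in X$, have no common point in this coset, because $z\in\Gamma(z)$. The coset is an affine image of $\mathbf Z^q$. By (H), there are at most $2^q$ points $z\in X$ whose sets $\Gamma(z)$ cover $X$.

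For each such $z$, apply Lemma 2(ii) to $X\cap\Gamma(z)$. Put into $\mathcal A_k$ all the points

$$y=x_0+\frac{z-x_0}k,\qquad x_0\in X_0.$$

They lie in $K$ by convexity. They are integral because $z$ and $x_0$ are congruent modulo $k$. For $a\in X\cap\Gamma(z)$ and the corresponding $x_0$,

$$y=\Big(1-\frac1k\Big)a+\frac1k\big[z+(k-1)(x_0-a)\big]\in\Big(1-\frac1k\Big)a+\frac1kK.$$

Doing this for every class gives (3.1), with

$$|\mathcal A_k|\le k^q\,2^q\,(4k-2)^q\le(8k^2)^q.$$

For $d<q$, let

$$\Lambda_s=\mathbf Z^d\times(s^{-1}\mathbf Z)^{q-d},\qquad K_s=K+[-1/s,1/s]^q,\qquad s=1,2,\dots$$

After a linear change of coordinates, the case just proved gives a set $Y_s$ for the action set $K_s\cap\Lambda_s$. List $Y_s$, with repetitions, as a tuple of length $(8k^2)^q$. Along a subsequence these tuples converge. The entries of the limit lie in $\mathcal A$; let them form $\mathcal A_k$.

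Each $a\in\mathcal A$ is a limit of points $a_s\in K_s\cap\Lambda_s$. Some entry of $Y_s$ equals $(1-1/k)a_s+b_s/k$ with $b_s\in K_s$. Along a further subsequence, the index of this entry is constant and $b_s$ converges to a point of $K$. This proves (3.1). □

**Proof of Theorem 4.** By (3.1) and the convexity of $r$, some nonrandom $y^*\in\mathcal A_k$ satisfies

$$r(y^*)\le r^*+k^{-1}\sup_Kr. \tag{A8}$$

(i) All three quantities are at most one, so assume $n\ge q$. Then $(n/q)^{1/2}\le k\le3(n/q)^{1/2}$, and

$$n^{-1}\log|\mathcal A_k|\le(q/n)\log(72n/q)\le C(q/n)^{1/2}.$$

By (A8), $ER_m(\tilde a_m)\le r(y^*)\le r^*+1/k$. The regret bound now follows from (A6) with $y=\tilde a_m$ and (A4) with $Y=\mathcal A_k$.

Both $R_m(a_m)$ and $R_m(\tilde a_m)$ lie between $\min_{\mathcal A}R_m$ and $R_m(y^*)$. The variance of $R_m(y^*)$ is at most $1/n$. By (A3) and (A8), both are therefore within $C(q/n)^{1/2}$ of $r^*$ in mean absolute value.

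Finally, $R_m(a_m)=r_m\bar W$ and $0\le r_m\le1$. Hence

$$E|r_m-R_m(a_m)|\le E|1-\bar W|\le n^{-1/2}.$$

The same argument applies to $\tilde r_m$.

(ii) For $t\ge0$, $e^{-t}\le1-t+t^2/2$. Since $F\ge0$ and $EF^2\le\sigma^2$, it follows that for $\lambda>0$,

$$E\exp\{m\lambda[r(y)-R_m(y)]\}\le\exp(m\lambda^2\sigma^2/2).$$

Summing over $y\in\mathcal A_k$, applying Jensen's inequality and optimizing over $\lambda$ gives

$$E\max_{y\in\mathcal A_k}[r(y)-R_m(y)]\le\sigma(2m^{-1}\log|\mathcal A_k|)^{1/2}.$$

Since $r\le\sigma$ on $K$, (A8) gives $ER_m(\tilde a_m)\le r^*+\sigma/k$. Adding the two bounds completes the proof. □

## REFERENCES

Averkov, G. and Weismantel, R. (2012). Transversal numbers over subsets of linear spaces. *Adv. Geom.* **12**, 19-28.

Baes, M., Oertel, T. and Weismantel, R. (2016). Duality for mixed-integer convex minimization. *Math. Program.* **158**, 547-564.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning* **35**, 193-205.

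Burla, T. and Livni, R. (2026). All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. Preprint.

Carmon, D., Livni, R. and Yehudayoff, A. (2023). The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Cheng, H., Zheng, Y., Molinaro, M. and Basu, A. (2026). Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239.

Dadush, D., Eisenbrand, F. and Rothvoss, T. (2023). From approximate to exact integer programming. *Integer Programming and Combinatorial Optimization (IPCO 2023)*. Springer.

Dadush, D. and Kun, G. (2016). Lattice sparsification and the approximate closest vector problem. *Theory of Computing* **12**.

Doignon, J.-P. (1973). Convexity in cristallographical lattices. *J. Geometry* **3**, 71-85.

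Ewald, G., Larman, D. G. and Rogers, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* **17**, 1-20.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. arXiv:1608.04414.

Hoffman, A. J. (1979). Binding constraints and Helly numbers. *Ann. New York Acad. Sci.* **319**, 284-288.

Huang, H., Slomka, B. A., Tkocz, T. and Vritsiou, B.-H. (2022). Improved bounds for Hadwiger's covering problem via thin-shell estimates. *J. Eur. Math. Soc.* **24**, 1431-1448.

Kleywegt, A. J., Shapiro, A. and Homem-de-Mello, T. (2002). The sample average approximation method for stochastic discrete optimization. *SIAM J. Optim.* **12**, 479-502.

Milman, V. D. and Pajor, A. (2000). Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math.* **152**, 314-335.

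Shao, J. (1989). Monte Carlo approximations in Bayesian decision theory. Technical Report #88-39 (revised), Department of Statistics, Purdue University.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
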